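# Repelling Weights and Computable Intrinsic Barriers for Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The central path of a linear program depends on the inequalities that describe the feasible polytope. Deleting the redundant ones removes this dependence, but it makes the path discontinuous in the data. We show that independence from the representation, continuity, and polynomial time computation are compatible. For each full dimensional polytope in $\mathbb R^n$ with $m$ facets, we construct an affinely invariant self-concordant barrier, with parameter $O(m)$, that depends only on the polytope. It is locally Hölder continuous among full dimensional polytopes with a bounded number of facets, and it can be evaluated from any rational representation in deterministic polynomial time. A second barrier, which depends on the polytope and on an upper bound $m$ for its number of facets, has the same properties and the nearly optimal parameter $O(n\log^2 m)$. Both rest on *repelling weights*, which replace the decision to keep or delete an inequality with a number between 0 and 1 that varies with its slack. The continuity cannot be strengthened to differentiability in the data, nor extended to changes of dimension.

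**Keywords:** polyhedral theory, interior point methods, analytic center, central path, redundancy, self-concordant barrier, sensitivity analysis

## 1 Introduction

In 1988, Renegar [22] showed that a linear program with $N$ inequalities can be solved by following a path of analytic centers, with $O(\sqrt N)$ Newton steps for each bit of accuracy. Nesterov and Nemirovskii [20] then identified the property of the logarithmic barrier that makes this work. Every *self-concordant barrier* with parameter $\vartheta$ has a central path that can be followed with $O(\sqrt\vartheta)$ steps for each bit.

The logarithmic barrier is determined by a list of inequalities, and different lists for one polytope give different paths. Redundant inequalities can even bend the path past every vertex of a Klee–Minty cube [7]. Sonnevend [24] viewed the dependence on redundant data as the cost of smoothness. Caron, Greenberg and Holder [5] removed it by defining the *prime analytic center*, which uses only the inequalities that define facets. They also showed that this center is discontinuous, since it jumps when two facets merge.

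Later barriers leave this conflict in place. The Lewis weight barrier of Lee and Sidford [16], recently extended to matrix inequalities [23], is computable in polynomial time and has parameter $O(n\log^5N)$. It depends on the representation, and it becomes discontinuous if the redundancies are deleted first. The universal [17, 20], entropic [4, 6] and canonical [9, 11] barriers depend only on the polytope and have parameter $O(n)$. However, evaluating the first means computing a volume and minimizing the second means computing a centroid, and both tasks are #P-hard [8, 21]. The third is defined by a Monge–Ampère equation. Random sampling gives approximations [1], at a cost that is polynomial in the reciprocal of the error. The center of the largest inscribed ellipsoid is continuous, computable and independent of the representation [12, 13], but its construction does not supply a self-concordant barrier.

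We construct two affinely invariant barriers for full dimensional polytopes with at most $m$ facets. Each has the following properties.

- It is the same for all representations of the polytope.
- It is locally Hölder continuous in the polytope, including where facets appear, vanish or merge.
- For rational input, its value, gradient and Hessian can be computed to within $\varepsilon$ deterministically, in time polynomial in the input size and $\log(1/\varepsilon)$.

The first barrier is a sum of one term for each facet. It is defined without reference to the bound $m$, and its parameter is $O(m)$. The second uses $m$ to fix an exponent, and its parameter is $O(n\log^2m)$. This is within a factor $O(\log^2 m)$ of the best possible, because a simplex requires parameter $n$ [20]. We know of no earlier self-concordant barrier, of any parameter, with all three properties. The result does not give a faster algorithm for linear programming, since the weights below cost more to compute than one linear program.

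The main new concept is that of *repelling weights*. At each level of accuracy we weight the valid inequalities so that they describe the polytope to that accuracy, and we choose the weighting of least energy. All valid inequalities compete, so the problem does not refer to a representation. Nevertheless, only facets receive weight, so the problem is finite. An inequality then acts with the weight of the level that matches its own slack.

Several ingredients are known. Our energy is a form of the energy distance [25], our covering condition concerns a zonoid trimmed region [14], and moving mass to extreme points is the basic operation of Choquet theory. Weights that are shared among near duplicates appear, for metric spaces, in [3]. The second barrier is a weighted version of the Lee–Sidford barrier, which builds on Lewis [18].

Section 2 fixes terminology. Section 3 defines the weights and proves that they are stable. Sections 4 and 5 construct the two barriers. Section 6 establishes continuity and computability and shows which stronger properties are impossible. We close with open questions.

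## 2 Terms and Concepts

A *representation* of a polytope $P$ is a pair $(U,u)$ with $P=P(U,u)=\{x:Ux\le u\}$. Polytopes are full dimensional in $\mathbb R^n$ unless we say otherwise, so a bound $m$ on the number of facets satisfies $m>n$. The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb B$, and $\|\cdot\|$ is the operator norm. The letter $C$ denotes an absolute constant that may change from line to line.

We call $P$ *normalized* if $\mathbb B$ is its inscribed ellipsoid of largest volume. By John's theorem [2, 12], we then have $P\subseteq n\mathbb B$. Moreover, there are unit vectors $v_j$, with $v_j\cdot x\le1$ on $P$, and numbers $\gamma_j>0$ such that

$$\sum_j\gamma_jv_j=0,\qquad \sum_j\gamma_jv_jv_j^T=I. \tag{1}$$

Every polytope has a normalized affine image, which is unique up to an orthogonal map. We define our barriers for normalized polytopes, in a way that commutes with orthogonal maps. They then extend to all polytopes, with $F_{A(P)}(A(x))=F_P(x)$ for every invertible affine map $A$. This is what *affinely invariant* means.

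The *polar* of a normalized polytope is $Q=\{a: a\cdot x\le1 \text{ for all }x\in P\}$. It satisfies $\frac1n\mathbb B\subseteq Q\subseteq\mathbb B$. Its points are the valid inequalities, and its vertices $a_i$ are those that define facets. For $a\in Q$ and $x\in\operatorname{int}P$, the slack and the scaled slack are

$$s(a,x)=1-a\cdot x,\qquad z(a,x)=\frac{s(a,x)}{2n}\in(0,1].$$

We write $s_i$ and $z_i$ when $a=a_i$. For a direction $h$, let

$$\eta_i=\frac{a_i\cdot h}{s_i},\qquad \|h\|_x=\max_{a\in Q}\frac{|a\cdot h|}{s(a,x)}.$$

Two polytopes $P$ and $\tilde P$, each with the origin in its interior, are *$\delta$-close* if $(1-\delta)P\subseteq\tilde P$ and $(1-\delta)\tilde P\subseteq P$. Their polars are then $\delta$-close as well. If $P$ is normalized, Hausdorff distance at most $\delta<1$ implies $\delta$-closeness.

When $x$ and $h$ are understood, $F'$, $F''$ and $F'''$ are the derivatives of $t\mapsto F(x+th)$ at $0$. A convex $C^3$ function $F$ on $\operatorname{int}P$ is a *self-concordant barrier with parameter $\vartheta$* if it tends to infinity at the boundary and

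$$|F'''|\le2(F'')^{3/2},\qquad (F')^2\le\vartheta F''$$

for all $x$ and $h$. Its *center* is its minimizer. Its *central path* for the objective $c$ consists of the minimizers of $\alpha\,c\cdot x+F(x)$ for $\alpha\ge0$. We use the following test.

**Lemma 2.1** *Let $G$ be $C^3$ on $\operatorname{int}P$. Suppose there are $\beta,\kappa,\theta>0$ such that, for all $x$ and $h$,*

$$G''\ge\beta\|h\|_x^2,\qquad |G'''|\le2\kappa(G'')^{3/2},\qquad (G')^2\le\theta G''.$$

*Then $\kappa^2G$ is a self-concordant barrier with parameter $\kappa^2\theta$.*

**Proof:** The two inequalities follow by scaling. If $y$ is a boundary point and $0\le t<1$, then $\|y\|_{ty}\ge1/(1-t)$. Integrating twice gives

$$G(ty)\ge G(0)+t\nabla G(0)\cdot y-\beta\,(t+\ln(1-t)).$$

The right side tends to infinity as $t\to1$, uniformly in $y$. ■

The following example from [5] shows what must be repaired. In the unit square, replace $x_1\le1$ with the two inequalities $x_1+\epsilon x_2\le1+\epsilon$ and $x_1-\epsilon x_2\le1$. Both define facets. As $\epsilon\to0$, these pentagons converge to the square, but their prime analytic centers converge to $(\frac13,\frac12)$. The two facets should count as one when seen from the middle of the polytope. Yet each must count fully at points that are close enough to tell them apart.

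## 3 Repelling Weights and Their Stability

In this section, $Q\subseteq\mathbb B$ is any polytope with at most $m$ vertices and with the origin in its interior.

A *weighting* is a nonnegative function on $Q$ with finite support. For a finitely supported function $\xi$ of any sign, we write $\xi[f]=\sum_a\xi(a)f(a)$ and define its *energy* by

$$E(\xi)=\sum_{a,b}\bigl(2n-|a-b|\bigr)\,\xi(a)\xi(b).$$

On $\mathbb B\times\mathbb B$, the kernel $2n-|a-b|$ is nonnegative and is concave in each argument. The first lemma shows that it is also positive definite, with a polynomial estimate.

**Lemma 3.1** *Let $\xi$ be supported on $N$ points of $\mathbb B$. Then $E(\xi)\ge0$. If $f$ is 1-Lipschitz and $|f|\le1$ on these points, then*

$$|\xi[f]|\le3N^2\sqrt{nE(\xi)}.$$

**Proof:** Let $\theta$ be uniform on the unit sphere, and set $c_n=1/\mathbb E|\theta_1|$. Then $1\le c_n\le n$ and $|a-b|=c_n\mathbb E|\theta\cdot(a-b)|$. For $y,\tilde y\in[-1,1]$,

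$$1-|y-\tilde y|=\frac12\int_{-1}^1\operatorname{sgn}(y-t)\operatorname{sgn}(\tilde y-t)\,dt.$$

With $D_\theta(t)=\sum_a\xi(a)\operatorname{sgn}(\theta\cdot a-t)$, it follows that

$$E(\xi)=(2n-c_n)\,\xi[1]^2+\frac{c_n}2\,\mathbb E\int_{-1}^1D_\theta^2\ \ge\ \xi[1]^2+\frac12\,\mathbb E\int_{-1}^1D_\theta^2 .$$

Set $L=N^2\sqrt n$. We have $\Pr(|\theta_1|<t)\le t\sqrt n$. So, with probability at least $\frac12$, every pair in the support satisfies $|\theta\cdot(a-b)|\ge|a-b|/L$. One such $\theta$ has $\int D_\theta^2\le4E(\xi)$.

For this $\theta$ we can write $f(a)=g(\theta\cdot a)$ on the support, where $g$ is piecewise linear and $L$-Lipschitz, and $|g|\le1$. Since

$$g(y)=\frac{g(1)+g(-1)}2+\frac12\int_{-1}^1g'(t)\operatorname{sgn}(y-t)\,dt,$$

we obtain $|\xi[f]|\le|\xi[1]|+\frac L2\int|D_\theta|\le(1+\sqrt2L)\sqrt{E(\xi)}$. ■

For a weighting $\pi$, let $Z(\pi)$ be the set of barycenters of the weightings $\nu\le\pi$ that have total mass 1. This set is convex. If $\mathbf 1$ gives weight 1 to each vertex of $Q$, then $Z(\mathbf 1)=Q$.

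Set $\tau_k=4^{-k-4}$. A sequence of weightings $\pi=(\pi_0,\pi_1,\dots)$ is *admissible* if its terms are uniformly bounded, are supported in a common finite subset of $Q$, and satisfy

$$\pi_k\le\pi_{k+1}\quad\text{and}\quad(1-\tau_k)Q\subseteq Z(\pi_k)\qquad\text{for all }k\ge0. \tag{2}$$

The admissible sequences form a convex set that contains $(\mathbf 1,\mathbf 1,\dots)$. They may give weight to redundant inequalities.

**Definition.** The *repelling weights* of $Q$ are the terms of the admissible sequence that minimizes

$$J(\pi)=\sum_{k\ge0}8^{-k}E(\pi_k).$$

**Theorem 3.1** *The minimizer $\pi$ exists and is unique. It is supported on the vertices of $Q$, with $0\le\pi_k(a_i)\le1$ and $\lim_{k\to\infty}\pi_k(a_i)=1$. Every admissible $\sigma$ satisfies*

$$J(\sigma-\pi)\le J(\sigma)-J(\pi). \tag{3}$$

**Proof:** For each $a\in Q$, fix an expression of $a$ as a convex combination of vertices. Given an admissible sequence, distribute the weight at each point among the vertices in these proportions. This operation preserves order, total mass and barycenters, so it preserves (2). By Jensen's inequality in each argument of the kernel, it does not increase any energy.

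Next, lower to 1 every weight that exceeds 1. This preserves (2), because a weighting of total mass 1 has no value above 1. It does not increase any energy, because the kernel is nonnegative.

We may therefore minimize over admissible sequences of vertex weights in $[0,1]$. These form a compact set in the product topology, on which $J$ is continuous, so a minimizer exists. Inequality (3) is the optimality condition for a quadratic form on a convex set. Together with Lemma 3.1, it gives uniqueness.

Finally, choose a linear function $g$ with $g(a_i)\ge g(a_j)+1$ for all $j\ne i$. If $\nu\le\pi_k$ has mass 1 and barycenter $(1-\tau_k)a_i$, then $1-\nu(a_i)\le\tau_kg(a_i)$. Hence $\pi_k(a_i)\to1$. ■

Uniqueness implies that the weights commute with orthogonal maps. To illustrate, the polar of the square $[-1,1]^2$ has vertices $\pm e_1,\pm e_2$, which must have equal weights. The barycenter $(1-\tau_k)e_1$ requires mass at least $1-\tau_k$ at $e_1$, and the remaining mass can be split between $\pm e_2$. So each side of the square has weight $1-\tau_k$ at level $k$.

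The main result of this section compares two polytopes whose vertices need not correspond.

**Theorem 3.2** *Let $Q,\tilde Q\subseteq\mathbb B$ be $\delta$-close, each with at most $m$ vertices, and let $\pi$ and $\tilde\pi$ be their repelling weights. If $f$ is 1-Lipschitz and $|f|\le1$ on $Q\cup\tilde Q$, then*

$$|\pi_k[f]-\tilde\pi_k[f]|\le Cm^4\,3^k\sqrt\delta\qquad\text{for all }k.$$

**Proof:** We convert $\tilde\pi$ into an admissible sequence for $Q$. Let $\epsilon_k=\min\{1,2\delta/\tau_k\}$. Form $\sigma_k$ by moving the weight $\tilde\pi_k(a)$ from each point $a$ to $(1-\delta)a\in Q$, and then adding $\epsilon_k$ at each vertex of $Q$. The sequence $\sigma$ is nondecreasing, and

$$Z(\sigma_k)\supseteq(1-\epsilon_k)(1-\delta)Z(\tilde\pi_k)+\epsilon_kQ\supseteq\bigl[(1-\epsilon_k)(1-\delta)^2(1-\tau_k)+\epsilon_k\bigr]Q .$$

The coefficient is at least $1-(1-\epsilon_k)(2\delta+\tau_k)\ge1-\tau_k$. So $\sigma$ is admissible.

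Moving the weights increases the $k$-th energy by at most $2\delta m^2$. Adding the new weights increases it by at most $6n\epsilon_km^2$. Since $\sum_k8^{-k}\epsilon_k\le C\delta$, we have

$$J(\sigma)\le J(\tilde\pi)+Cnm^2\delta .$$

The same construction in the other direction gives $J(\tilde\pi)\le J(\pi)+Cnm^2\delta$. By (3),

$$E(\sigma_k-\pi_k)\le C\,8^knm^2\delta .$$

The support of $\sigma_k-\pi_k$ has at most $2m$ points. Lemma 3.1 therefore gives $|\sigma_k[f]-\pi_k[f]|\le Cm^43^k\sqrt\delta$. Finally,

$$|\sigma_k[f]-\tilde\pi_k[f]|\le m(\delta+\epsilon_k)\le Cm\,2^k\sqrt\delta,$$

where the last step uses $\epsilon_k\le\sqrt{\epsilon_k}$. ■

## 4 An Intrinsic Logarithmic Barrier

Let $P$ be normalized, and let $\pi$ be the repelling weights of its polar. Set $\mu_0=\pi_0$ and $\mu_k=\pi_k-\pi_{k-1}$. By Theorem 3.1, $\sum_k\mu_k(a_i)=1$ for each facet. We regard $\mu_k(a_i)$ as the share of inequality $i$ that repels while its scaled slack is below about $2^{-k}$.

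**Definition.** The *weight of facet $i$ at $x$* is

$$W_i(x)=\sum_{k\ge0}\frac{\mu_k(a_i)}{1+4^kz_i^2}\in(0,1).$$

View $W_i$ as a function of $r_i=-\ln z_i$, and let dots denote derivatives in this variable. Each factor $y=(1+4^kz_i^2)^{-1}$ satisfies $\dot y=2y(1-y)$. Differentiating twice more and summing gives

$$0\le\dot W_i\le2W_i,\qquad|\ddot W_i|\le2\dot W_i,\qquad|\dddot W_i|\le8W_i. \tag{4}$$

Along a line, $r_i'=\eta_i$, $r_i''=\eta_i^2$ and $r_i'''=2\eta_i^3$.

A facet can have a very small weight at $x$, and facets with different slacks draw their weights from different levels. The next lemma shows that nothing is overlooked as a result. However the inequalities are measured against their slacks, those within a constant factor of the largest have total weight bounded below.

**Lemma 4.1** *Let $x\in\operatorname{int}P$, let $p$ be a nonzero seminorm on $\mathbb R^n$, and let $R=\max_{a\in Q}p(a)/s(a,x)$. Then*

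$$\sum\bigl\{W_i(x):\ p(a_i)/s_i\ge R/4\bigr\}\ge\tfrac18 .$$

**Proof:** We suppress $x$. Let $\omega(z)=z(2-z)$, so that $z\le\omega(z)\le2z$ on $[0,1]$. The strict concavity of $\omega$ will force the facets that we find to have comparable slacks.

Let $\theta$ be the maximum of $p(a)/\omega(z(a))$ over $Q$, attained at $a^*$, and let $z^*=z(a^*)$. Then $\theta\ge nR$, and the function

$$f(a)=\omega(z(a))-p(a)/\theta$$

is nonnegative on $Q$. Choose $k\ge0$ with $2^{-k-1}<z^*\le2^{-k}$, and write $\tau=\tau_k$. By (2), some $\nu\le\pi_k$ has mass 1 and barycenter $(1-\tau)a^*$.

Let $\bar z$ and $V$ be the mean and variance of $z$ under $\nu$. Since $z$ is affine, $|\bar z-z^*|\le\tau$. We have $\nu[\omega(z)]=\omega(\bar z)-V$, and convexity gives $\nu[p]\ge(1-\tau)\theta\,\omega(z^*)$. Therefore

$$\nu[f]+V\le\omega(\bar z)-(1-\tau)\omega(z^*)\le3\tau,$$

and so

$$\nu\bigl[f+(z-z^*)^2\bigr]\le4\tau\le(z^*)^2/16 .$$

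By Markov's inequality, the vertices at which $f+(z-z^*)^2\le(z^*)^2/4$ have $\nu$-mass at least $\frac34$. At each of them, $z^*/2\le z_i\le3z^*/2$ and $f(a_i)\le z_i/2$. It follows that

$$p(a_i)\ge\frac{\theta z_i}2\ge\frac{Rs_i}4\qquad\text{and}\qquad W_i\ge\frac{\pi_k(a_i)}{1+4^kz_i^2}\ge\frac{\nu(a_i)}4 .$$

Summing over these vertices completes the proof. ■

Our first barrier is a constant multiple of

$$\Phi_P(x)=\frac12\sum_i\sum_{k\ge0}\mu_k(a_i)\ln\bigl(1+4^{-k}z_i^{-2}\bigr).$$

The $i$-th term has derivative $W_i$ with respect to $r_i$. In the logarithmic barrier of the prime representation, that derivative is 1.

**Theorem 4.1** *If $P$ has $m$ facets, then $800\,\Phi_P$ is a self-concordant barrier with parameter $800m$. It depends only on $P$ and is affinely invariant.*

**Proof:** The chain rule gives

$$\Phi'=\sum_iW_i\eta_i,\qquad\Phi''=\sum_i(W_i+\dot W_i)\eta_i^2,\qquad\Phi'''=\sum_i(2W_i+3\dot W_i+\ddot W_i)\eta_i^3 .$$

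By the Cauchy–Schwarz inequality, $(\Phi')^2\le m\Phi''$. By (4), $|\Phi'''|\le5\|h\|_x\Phi''$. Lemma 4.1 with $p(a)=|a\cdot h|$ gives $\Phi''\ge\|h\|_x^2/128$. So Lemma 2.1 applies with $\kappa^2=25\cdot128/4=800$. The last statement holds because the weights depend only on $Q$ and commute with orthogonal maps. ■

## 5 A Barrier with a Nearly Optimal Parameter

Fix $m$, and set $q=16+2\lceil\log_2m\rceil$. Let $P$ be normalized, with at most $m$ facets. For a positive definite matrix $M$, define

$$G_P(x,M)=-\frac12\ln\det M+\frac1q\sum_iW_i(x)\left(\frac{a_i^TMa_i}{s_i^2}\right)^{q/2},\qquad\Psi_P(x)=\min_{M\succ0}G_P(x,M).$$

With every $W_i$ replaced by 1, this is a form of the Lee–Sidford barrier. The $a_i$ span $\mathbb R^n$, and the Hessian of $G_P$ in $M$ is positive definite. Hence the minimizer exists, is unique, and depends smoothly on $x$.

At the minimizer, let

$$p(a)=(a^TMa)^{1/2},\qquad\rho_i=\frac{p(a_i)}{s_i},\qquad w_i=W_i\rho_i^q,\qquad b_i=\frac{M^{1/2}a_i}{p(a_i)} .$$

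The $b_i$ are unit vectors. The optimality condition and its trace are

$$\sum_iw_ib_ib_i^T=I,\qquad\sum_iw_i=n. \tag{5}$$

**Lemma 5.1** *We have $p(a)\le8s(a,x)$ for all $a\in Q$, and $\|h\|_x^2\le512\sum_iw_i\eta_i^2$ for all $h$.*

**Proof:** Let $R=\max_Qp/s$. By Lemma 4.1 and (5), $n\ge\frac18(R/4)^q$. Since $8n\le2^q$, we get $R\le8$.

Let $X=h^TM^{-1}h$. Then $|a\cdot h|\le p(a)\sqrt X$, so $\|h\|_x^2\le64X$ and $\eta_i^2\le\rho_i^2X$. By (5),

$$X=\sum_iw_i\eta_i^2/\rho_i^2 .$$

The terms with $\rho_i<\frac12$ contribute at most $m2^{-q}X\le X/2$. The others contribute at most $4\sum_iw_i\eta_i^2$. Hence $X\le8\sum_iw_i\eta_i^2$. ■

**Theorem 5.1** *For every polytope $P$ with at most $m$ facets, $(120q)^2\Psi_P$ is a self-concordant barrier with parameter $8(120q)^2n=O(n\log^2m)$. It depends only on $P$ and $m$, and it is affinely invariant.*

**Proof:** Fix $x$ and $h$. Write the minimizer at $x+th$ as $M^{1/2}e^{2Y(t)}M^{1/2}$, where $Y(t)$ is symmetric and $Y(0)=0$. Let $S=Y'(0)$. Replacing $Y(t)$ with $tS$ moves the minimizer by $O(t^2)$, so it changes the value by $O(t^4)$. Thus the first three derivatives of $\Psi(x+th)$ at $0$ are those of

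$$-t\operatorname{tr}S+\frac1q\sum_iw_i\,e^{qf_i(t)},\qquad f_i=g_i+\ell_i .$$

Here $g_i(t)$ is the change in $r_i+\frac1q\ln W_i$ from $x$ to $x+th$, and $\ell_i(t)=\frac12\ln(b_i^Te^{2tS}b_i)$.

By (4), the first three derivatives of $\ln W_i$ with respect to $r_i$ lie in $[0,2]$, $[-8,8]$ and $[-48,48]$, respectively. Since $q\ge16$, the chain rule gives

$$|g_i'|\le2|\eta_i|,\qquad g_i''\ge\tfrac12\eta_i^2,\qquad|g_i'''|\le7|\eta_i|^3\le14|\eta_i|\,g_i''. \tag{6}$$

The function $t\mapsto\ln(b_i^Te^{tS}b_i)$ generates the cumulants of a probability distribution on the eigenvalues of $S$. Therefore

$$\ell_i'=b_i^TSb_i,\qquad\ell_i''=2\bigl(|Sb_i|^2-(\ell_i')^2\bigr)\ge0,\qquad|\ell_i'''|\le4\|S\|\,\ell_i''. \tag{7}$$

By (5), $\sum_iw_i\ell_i'=\operatorname{tr}S$. Differentiation now gives

$$\Psi'=\sum_iw_ig_i',\qquad\Psi''=\sum_iw_i\bigl(q(f_i')^2+f_i''\bigr),\qquad\Psi'''=\sum_iw_i\bigl(q^2(f_i')^3+3qf_i'f_i''+f_i'''\bigr).$$

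Let $H=\Psi''$. By (6) and (7), $\sum_iw_i\eta_i^2\le2H$. So $(\Psi')^2\le8nH$, and Lemma 5.1 gives $\|h\|_x\le32\sqrt H$.

We next bound $S$. By (6), $(\ell_i')^2\le2(f_i')^2+16g_i''$. Hence, by (5) and (7),

$$\|S\|^2\le\operatorname{tr}S^2=\sum_iw_i|Sb_i|^2=\sum_iw_i\bigl((\ell_i')^2+\tfrac12\ell_i''\bigr)\le16H .$$

It follows that $|f_i'|\le68\sqrt H$ and $|f_i'''|\le448\sqrt H\,f_i''$. Consequently

$$|\Psi'''|\le(204q+448)H^{3/2}\le240q\,H^{3/2}.$$

Lemma 2.1 applies with $\kappa=120q$ and $\theta=8n$. Invariance follows as in Theorem 4.1. ■

The standard path-following theorem [19, 20] has the following consequence.

**Corollary 5.1.1** *On polytopes with at most $m$ facets, the central path of $(120q)^2\Psi_P$ is the same for all representations. Along this path, $O(\sqrt n\log m)$ Newton steps suffice to double the parameter $\alpha$.*

## 6 Continuity and Computation

In this section, $F_P$ denotes either $800\Phi_P$ or $(120q)^2\Psi_P$, with $m$ fixed. We begin with a standard stability estimate for the normalization.

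**Lemma 6.1** *Let $P$ be normalized and contain $c+R\mathbb B$, where $R$ is symmetric positive definite and $\ln\det R\ge-\epsilon\ge-1$. Then $\|R-I\|\le C\sqrt\epsilon$ and $|c|\le Cn\sqrt\epsilon$.*

**Proof:** Use (1), and let $t_j=1-v_j\cdot c-v_j^TRv_j\ge0$. Then $\sum_j\gamma_jt_j=n-\operatorname{tr}R$. If $\lambda_l$ are the eigenvalues of $R$, we get

$$\sum_j\gamma_jt_j+\sum_l(\lambda_l-1-\ln\lambda_l)=-\ln\det R\le\epsilon .$$

Every term on the left is nonnegative, so $|\lambda_l-1|\le C\sqrt\epsilon$. Also, $\sum_j\gamma_j=n$ and

$$c=\sum_j\gamma_j(v_j\cdot c)v_j=\sum_j\gamma_j\bigl(v_j^T(I-R)v_j-t_j\bigr)v_j .$$

Hence $|c|\le n\|R-I\|+\epsilon$. ■

**Theorem 6.1** *There is an absolute constant $C_0$ with the following property. Let $P$ be normalized, let $x\in\operatorname{int}P$, and let $d=\min_is(a_i,x)$. Suppose $P$ and $\tilde P$ have at most $m$ facets and are $\delta$-close, where $\delta\le(d/m)^{C_0}$. Then $x\in\operatorname{int}\tilde P$ and*

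$$|F_{\tilde P}(x)-F_P(x)|\le(m/d)^{C_0}\,\delta^{1/4}.$$

**Proof:** Note that $d\le1$. Let $c+R\mathbb B$ be the largest ellipsoid in $\tilde P$, with $R$ symmetric positive definite. We have $\det R\ge(1-\delta)^n$ and $(1-\delta)(c+R\mathbb B)\subseteq P$. So Lemma 6.1 applies to the latter ellipsoid with $\epsilon=4n\delta$. It shows that the map $A(y)=R^{-1}(y-c)$ moves each point of $2n\mathbb B$ by at most $Cn^2\sqrt\delta$.

Let $\hat P=A(\tilde P)$ and $\hat x=A(x)$. Then $\hat P$ is normalized and is $\delta_1$-close to $P$, and $|\hat x-x|\le\delta_1$, where $\delta_1=Cn^2\sqrt\delta$. By affine invariance, it suffices to compare $F_{\hat P}(\hat x)$ with $F_P(x)$.

Consider the convex set

$$\Omega=\bigl\{(a,y):\ a\in(1+\tfrac d4)Q,\ |y-x|\le\tfrac d8\bigr\}.$$

If $(a,y)\in\Omega$ and $a=(1+\frac d4)\bar a$, then $s(a,y)\ge\frac12s(\bar a,x)\ge\frac d2$. When $C_0$ is large, $\Omega$ contains $(Q\cup\hat Q)\times\{x,\hat x\}$. In particular, every slack of $\hat x$ in $\hat P$ is at least $d/2$.

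Suppose $f_0,f_1,\dots$ are functions on $\Omega$, and that the absolute value and Lipschitz constant of $f_k$ are at most $4^{-k}(m/d)^C$. Then Theorem 3.2 gives

$$\sum_k\Bigl|\hat\mu_k[f_k(\cdot,\hat x)]-\mu_k[f_k(\cdot,x)]\Bigr|\le(m/d)^C\sqrt{\delta_1}\sum_k(3/4)^k\le(m/d)^C\delta^{1/4}. \tag{8}$$

For $\Phi$, take $f_k=\frac12\ln(1+4^{-k}z^{-2})$. These functions satisfy the required bounds because $z\ge d/(4n)$ on $\Omega$, and (8) is the desired estimate.

For $\Psi$, let $M$ be the minimizer for $P$ at $x$, let $p(a)=(a^TMa)^{1/2}$, and take

$$f_k(a,y)=\frac{(p(a)/s(a,y))^q}{q\,(1+4^kz(a,y)^2)} .$$

By Lemma 5.1, $p/s\le20$ on $\Omega$, and $p$ is $16n^2$-Lipschitz because $\frac1n\mathbb B\subseteq Q$. Since $20^q\le m^C$, these functions also satisfy the required bounds. So (8) yields

$$\Psi_{\hat P}(\hat x)\le G_{\hat P}(\hat x,M)\le\Psi_P(x)+(m/d)^C\delta^{1/4}.$$

Exchanging the roles of $(P,x)$ and $(\hat P,\hat x)$ gives the reverse inequality. ■

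**Corollary 6.1.1** *Among full dimensional polytopes with at most $m$ facets, the minimizer of $\alpha\,c\cdot x+F_P(x)$ is jointly continuous in $P$, $c$ and $\alpha\ge0$. If $P$ is normalized, the center of any $\delta$-close polytope in this class is within $m^C\delta^{1/8}$ of the center of $P$.*

**Proof:** Along a convergent sequence of polytopes, the convex functions being minimized converge uniformly on compact subsets of the interior. Their limit has a unique minimizer, so the minimizers converge.

Let $x^*$ be the center of $P$. The ellipsoid $\{x^*+h:F''\le1\}$ lies in $P$, and its enlargement by the factor $3\vartheta$ contains $P$ [19, Theorems 4.1.5 and 4.2.6]. Since all slacks at the origin equal 1, the least slack at $x^*$ satisfies $d\ge1/(1+3\vartheta)\ge m^{-C}$.

We may assume $\delta\le m^{-C}$, since otherwise the bound is trivial. By Theorem 6.1, the two barriers then differ by at most $\epsilon=m^C\delta^{1/4}$ on $x^*+\frac d2\mathbb B$. Everywhere in $\operatorname{int}P$ we have $F''\ge\|h\|_x^2\ge|h|^2/(4n^4)$. So the second barrier is larger on the sphere of radius $5n^2\sqrt\epsilon$ about $x^*$ than it is at $x^*$. By convexity, its center lies inside that sphere. ■

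The corollary covers every convergent sequence of data $(U^j,u^j)\to(U,u)$ for which $P(U,u)$ is bounded and $Ux<u$ is solvable. The continuity theorem for the prime analytic center [5, Theorem 5.3] requires that no inequality become redundant in the limit, and no such condition is needed here. In particular, the centers of the pentagons in §2 converge to $(\frac12,\frac12)$.

For a polytope of lower dimension, we apply the construction in its affine hull. Affine invariance makes the choice of coordinates irrelevant. Projecting onto the affine hull of the limit then shows that the centers converge along Hausdorff convergent sequences with at most $m$ facets, provided the terms and the limit have the same dimension.

We turn to computation.

**Theorem 6.2** *Given a rational representation of a full dimensional polytope $P$, a rational interior point $x$, and $\varepsilon>0$, one can compute $F_P(x)$, $\nabla F_P(x)$ and $\nabla^2F_P(x)$ to within $\varepsilon$ deterministically, in time polynomial in the input size and $\log(1/\varepsilon)$. For the second barrier, the bound $m$ is part of the input.*

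**Proof:** Let $L$ be the input size plus $\log(1/\varepsilon)$. We work with an integer precision $b$. Each step below takes time polynomial in $L$ and $b$ and leaves an error of at most $2^{L^C-b/C}$. We call such an error *small*. A polynomial choice of $b$ then suffices.

First, delete the redundant inequalities by linear programming. Compute a rational inscribed ellipsoid whose log-volume is within $2^{-b}$ of the largest [10, 13], and map it to $\mathbb B$. By Lemma 6.1, this map differs from an exact normalization by a small amount. We obtain a rational polytope $\hat Q\subseteq\mathbb B$ whose vertices have a small distance from those of $Q$.

Second, minimize $J$ for $\hat Q$ over vertex weights in $[0,1]$, with $\pi_k=\mathbf 1$ imposed for $k>b$. This restriction raises the minimum by at most $Cnm^28^{-b}$. Since $Z(\pi_k)$ is convex, (2) need only be imposed at the vertices. For each level $k\le b$ and vertex $\hat a_i$, it asks for numbers $\nu_{kij}$ with

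$$0\le\nu_{kij}\le\pi_k(\hat a_j),\qquad\sum_j\nu_{kij}=1,\qquad\sum_j\nu_{kij}\hat a_j=(1-\tau_k)\hat a_i .$$

Round the kernel matrix, and add a small multiple of the identity to keep it positive semidefinite. The result is a rational convex quadratic program of polynomial size, which can be solved in polynomial time [15].

Distinct vertices are at least $2^{-L^C}$ apart, so a Lipschitz test function isolates each one. By (3), Lemma 3.1 and Theorem 3.2, the error in each $\pi_k(a_i)$ is therefore $3^k$ times a small quantity. The $k$-th terms of the series for $\Phi$ and $W_i$, and of their derivatives at $x$, carry a factor of at most $2^{L^C}4^{-k}$. So truncation at level $b$ gives these quantities with small error. This settles the first barrier.

For the second barrier, let $d$ be the least slack at $x$. Lemma 5.1 and (5) show that the optimal matrix satisfies

$$\frac{d^2}{m8^q}\,I\preceq M\preceq(16n^2)^2I .$$

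On this set, $G_P(x,\cdot)$ is strongly convex with modulus at least $2^{-L^C}$. So the ellipsoid method [10] finds $M$ with small error. Finally,

$$\Psi=G,\qquad\nabla\Psi=G_x,\qquad\nabla^2\Psi=G_{xx}-G_{xM}G_{MM}^{-1}G_{Mx}.$$

These expressions amplify the errors in their arguments by at most $2^{L^C}$. ■

We end with two elementary limits on what any intrinsic center can do. The first confirms Sonnevend's view as far as differentiability is concerned.

**Theorem 6.3**

1. *Let $x(\cdot)$ assign to each full dimensional box in $\mathbb R^n$ one of its points, and let $U$ list each row $\pm e_i^T$ twice. Then $u\mapsto x(P(U,u))$ fails to be differentiable at some $u$ for which the box is full dimensional.*
2. *No affinely invariant choice of a point in each triangle and each segment of the plane is continuous in the Hausdorff metric.*

**Proof:** Let $D$ be the convex set of vectors $u$ for which the box is full dimensional and repeated rows have equal right-hand sides. At $u\in D$, increasing one coordinate leaves the box unchanged. So the derivative is zero wherever it exists on $D$. If it existed throughout $D$, all boxes would receive the same point, which is impossible for two disjoint boxes.

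For the second statement, affine symmetries force the centroid of a triangle and the midpoint of a segment. The triangles with vertices $(0,0)$, $(1,0)$ and $(0,\epsilon)$ converge to a segment with midpoint $(\frac12,0)$. Their centroids converge to $(\frac13,0)$. ■

## 7 Avenues for Further Research

The construction leaves several questions open.

1. Theorem 6.3 rules out differentiability, and Theorem 6.1 gives the Hölder exponent $\frac14$. Can a barrier with the same properties be locally Lipschitz in the polytope?

2. The second barrier uses a bound on the number of facets to choose $q$. Can this dependence be removed while the constants in Theorem 6.1 remain polynomial? Can the parameter be reduced to $O(n)$?

3. Our weights are computed before the path is followed. Can they be updated cheaply as objective cuts are added? This would give a gradual version of the proposal in [5] to drop inequalities as they become redundant.

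4. The number $1-\pi_k(a_i)$ measures how nearly redundant a facet is at accuracy $\tau_k$. It may be useful in sensitivity analysis and model reduction, where an exact test for redundancy is unstable.

## References

[1] J. Abernethy and E. Hazan. Faster convex optimization: Simulated annealing with an efficient universal barrier. In *Proceedings of the 33rd International Conference on Machine Learning*, 2016.

[2] K. Ball. Ellipsoids of maximal volume in convex bodies. *Geometriae Dedicata*, 41:241–250, 1992.

[3] D. Berriaud and R. Wattenhofer. Clone-robust weights in metric spaces. Preprint, 2025.

[4] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587, 2014.

[5] R.J. Caron, H.J. Greenberg, and A.G. Holder. Analytic centers and repelling inequalities. *European Journal of Operational Research*, 143:268–290, 2002. Numbering follows the preprint of June 11, 1999.

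[6] S. Chewi. The entropic barrier is $n$-self-concordant. arXiv:2112.10947, 2021.

[7] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky. The central path visits all the vertices of the Klee–Minty cube. *Optimization Methods and Software*, 21:851–865, 2006.

[8] M. Dyer and A. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 17:967–974, 1988.

[9] D. Fox. A Schwarz lemma for Kähler affine metrics and the canonical potential of a proper convex cone. *Annali di Matematica Pura ed Applicata*, 194:1–42, 2015.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer-Verlag, 1988.

[11] R. Hildebrand. Canonical barriers on convex cones. *Mathematics of Operations Research*, 39:841–850, 2014.

[12] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.

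[13] L. Khachiyan and M. Todd. On the complexity of approximating the maximal inscribed ellipsoid for a polytope. *Mathematical Programming*, 61:137–159, 1993.

[14] G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Annals of Statistics*, 25:1998–2017, 1997.

[15] M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20:223–228, 1980.

[16] Y.T. Lee and A. Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033, 2019.

[17] Y.T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. arXiv:1809.03011, 2018.

[18] D.R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

[19] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

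[21] L. Rademacher. Approximating the centroid is hard. In *Proceedings of the 23rd Symposium on Computational Geometry*, pages 302–305, 2007.

[22] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 40:59–93, 1988.

[23] Z. Song and R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

[24] G. Sonnevend. Applications of the notion of analytic center in approximation (estimation) problems. *Journal of Computational and Applied Mathematics*, 28:349–358, 1989.

[25] G. Székely and M. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143:1249–1272, 2013.

**Restriction on Corollary 6.1.1.** The distance bound in this corollary is claimed only for $\delta\le\frac12$. That restriction places both polytopes in $2n\mathbb B$, which the proof uses when it treats the case $\delta>m^{-C}$ as trivial.
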